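\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=3cm]{geometry}

\newcommand{\dcalc}{\texttt{d}}
\newcommand{\prdef}[4]{[#1\doteq #2,#3:#4]}
\newcommand{\injl}[2]{[#1,:\!#2]}
\newcommand{\injr}[2]{[:\!#1,#2]}
\newcommand{\case}[2]{[#1\,?\,#2]}
\newcommand{\eqv}{=_{\lambda}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\el}{\mathrel{\triangleleft}}
\newcommand{\rl}[1]{\mathit{#1}}

\theoremstyle{definition}
\newtheorem*{property}{Property}
\newtheorem{law}{Law}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Strong normalization and consistency of the\\ lambda-typed system \dcalc\ by evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of strong normalization and consistency for Weber's system \dcalc, a lambda-typed calculus with existential abstraction, products, sums, negation, and the axiom $\tau:\tau$. Both proofs evaluate expressions into labelled values. If the labels are natural numbers, the label of a typable expression bounds the number of application and projection steps in its reductions. If the labels are six symbols, we obtain a model of typing in which $[x:\tau]x$ is empty. Neither proof uses computability predicates or subject reduction, and consistency does not depend on normalization. The model also shows that no type $[x:a]x$ has an element in the empty context, which Weber left open.
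\end{abstract}

\section{Introduction}

\subsection{Overview of this document}

In the lambda-typed systems of the Automath tradition \cite{Ned73,dG93}, one abstraction serves both as a function and as a dependent function type. Weber's system \dcalc\ \cite{Web20,Web24} combines this idea with the axiom $\tau:\tau$, an existential abstraction, products, sums, and a negation that reduction pushes inwards. We reprove the two central results about it, for the full system.

\begin{property}[Strong normalization]
If $\Gamma\vdash a:b$, then there is no infinite reduction sequence from $a$.
\end{property}

\begin{property}[Consistency]
No expression has type $[x:\tau]x$ in the empty context.
\end{property}

Section~\ref{definition} recalls the system. Section~\ref{properties} proves the two properties (Laws~\ref{sn} and~\ref{cons}), together with the Church--Rosser property which they need. The only results taken from the literature are the lemmas of Newman and of Hindley and Rosen on abstract relations. Section~\ref{related} compares the proof with earlier work and extends consistency to all types $[x:a]x$.

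\subsection{Overview of the proof}

As in Weber's proof, every typable expression first receives a \emph{norm}, a binary tree that plays the part of a simple type. Weber then defines computable expressions of each norm and proves closure laws for all the operators. For consistency he combines normalization with subject reduction and a classification of normal forms.

We replace both arguments by evaluation. The obstacle is that a norm $[A,B]$ belongs to functions as well as to pairs: an existential abstraction can be applied like a function, while its elements are pairs. We therefore let a value of norm $[A,B]$ be a triple
\[
(\text{a label},\ \ \text{a value of norm }A,\ \ \text{a function from values of norm $A$ to values of norm }B).
\]
Application and both projections make sense for every such triple. The two proofs differ in what the label records.
\begin{itemize}
\item For strong normalization it records a cost. Negation is ignored and dual operators get the same value. Steps for negation then preserve the cost and terminate for a simple reason, while all other steps lower the cost.
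\item For consistency it records the outermost operator. Reduction then preserves values, and typing is reflected by a relation between values, defined by recursion on the norm.
\end{itemize}

\section{Definition of \dcalc}\label{definition}

The definitions of this section are those of \cite[Chapter~2]{Web24}.

\subsection{Basic definitions}

\begin{definition}[Expression]
Expressions are built from a constant $\tau$ and variables $x,y,z,\ldots$ by the following operators:
\begin{itemize}
\item universal abstraction $[x:a]b$ and existential abstraction $[x!a]b$, which bind $x$ in $b$;
\item product $[a,b]$, sum $[a+b]$, the injections $\injl{a}{b}$ and $\injr{a}{b}$, and protected definition $\prdef{x}{a}{b}{c}$, which binds $x$ in $c$ only;
\item case distinction $\case{a}{b}$;
\item application $(a\,b)$, the projections $a.1$ and $a.2$, and negation $\neg a$.
\end{itemize}
\end{definition}

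We write $\oplus_x(a,b)$ for either abstraction, and $\langle a,b\rangle$ for any of the five forms in the second item. The \emph{constructors} are $\tau$ and the operators in the first three items. Expressions are identified up to renaming of bound variables, which are always chosen fresh. Substitution of $c$ for $x$ in $b$ is written $b[c/x]$.

\subsection{Reduction and congruence}

\begin{definition}[Reduction]
A step $a\to b$ applies an axiom of Table~\ref{red} to any subexpression of $a$. We write $\to_\beta$ if it is a $\beta$- or $\pi$-axiom, and $\to_\nu$ if it is a $\nu$-axiom. A star denotes reflexive and transitive closure. \emph{Congruence} $\eqv$ is the equivalence relation generated by $\to$.
\end{definition}

\begin{table}[htb]
\[
\begin{array}{lr@{\;\to\;}l@{\qquad}lr@{\;\to\;}l}
(\beta_1)&([x:a]b\;c)&b[c/x]&(\beta_2)&([x!a]b\;c)&b[c/x]\\
(\beta_3)&(\case{a}{b}\,\injl{c}{d})&(a\,c)&(\beta_4)&(\case{a}{b}\,\injr{c}{d})&(b\,d)\\[1mm]
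(\pi_1)&\prdef{x}{a}{b}{c}.1&a&(\pi_2)&\prdef{x}{a}{b}{c}.2&b\\
(\pi_3)&[a,b].1&a&(\pi_4)&[a,b].2&b\\
(\pi_5)&[a+b].1&a&(\pi_6)&[a+b].2&b\\[1mm]
(\nu_1)&\neg\neg a&a&(\nu_6)&\neg\tau&\tau\\
(\nu_2)&\neg[a,b]&[\neg a+\neg b]&(\nu_7)&\neg\prdef{x}{a}{b}{c}&\prdef{x}{a}{b}{c}\\
(\nu_3)&\neg[a+b]&[\neg a,\neg b]&(\nu_8)&\neg\injl{a}{b}&\injl{a}{b}\\
(\nu_4)&\neg[x:a]b&[x!a]\neg b&(\nu_9)&\neg\injr{a}{b}&\injr{a}{b}\\
(\nu_5)&\neg[x!a]b&[x:a]\neg b&(\nu_{10})&\neg\case{a}{b}&\case{a}{b}
\end{array}
\]
\caption{Reduction axioms.}\label{red}
\end{table}

An instance of a left-hand side is a \emph{redex}. Its \emph{arguments} are the expressions that instantiate $a,b,c,d$, and its \emph{pattern} consists of the remaining operator occurrences.

\subsection{Typing and validity}

\begin{definition}[Typing]
A context $\Gamma$ is a sequence of declarations $x:a$ of distinct variables. The relation $\Gamma\vdash a:b$ is generated by Table~\ref{typ}, where in the rule \emph{case} the variables $x,y,z$ are not free in $d$. An expression is \emph{valid} under $\Gamma$ if it has a type under $\Gamma$.
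\end{definition}

\begin{table}[htb]
\begin{gather*}
(\rl{ax})\ \vdash\tau:\tau\qquad
(\rl{start})\ \frac{\Gamma\vdash a:b}{\Gamma,x:a\vdash x:a}\qquad
(\rl{weak})\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}{\Gamma,x:c\vdash a:b}\\[1mm]
(\rl{conv})\ \frac{\Gamma\vdash a:b\quad b\eqv c\quad\Gamma\vdash c:d}{\Gamma\vdash a:c}\qquad
(\rl{appl})\ \frac{\Gamma\vdash a:[x:c]d\quad\Gamma\vdash b:c}{\Gamma\vdash(a\,b):d[b/x]}\\[1mm]
(\rl{abs}_U)\ \frac{\Gamma,x:a\vdash b:c}{\Gamma\vdash[x:a]b:[x:a]c}\qquad
(\rl{abs}_E)\ \frac{\Gamma,x:a\vdash b:c}{\Gamma\vdash[x!a]b:[x:a]c}\\[1mm]
(\rl{def})\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c:d[a/x]\quad\Gamma,x:b\vdash d:e}{\Gamma\vdash\prdef{x}{a}{c}{d}:[x!b]d}\\[1mm]
(\rl{ch}_I)\ \frac{\Gamma\vdash a:[x!b]c}{\Gamma\vdash a.1:b}\qquad
(\rl{ch}_B)\ \frac{\Gamma\vdash a:[x!b]c}{\Gamma\vdash a.2:c[a.1/x]}\\[1mm]
(\rl{prd})\ \frac{\Gamma\vdash a:c\quad\Gamma\vdash b:d}{\Gamma\vdash[a,b]:[c,d]}\qquad
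(\rl{sum})\ \frac{\Gamma\vdash a:c\quad\Gamma\vdash b:d}{\Gamma\vdash[a+b]:[c,d]}\\[1mm]
(\rl{pr}_L)\ \frac{\Gamma\vdash a:[b,c]}{\Gamma\vdash a.1:b}\qquad
(\rl{pr}_R)\ \frac{\Gamma\vdash a:[b,c]}{\Gamma\vdash a.2:c}\qquad
(\rl{neg})\ \frac{\Gamma\vdash a:b}{\Gamma\vdash\neg a:b}\\[1mm]
(\rl{inj}_L)\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}{\Gamma\vdash\injl{a}{c}:[b+c]}\qquad
(\rl{inj}_R)\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}{\Gamma\vdash\injr{c}{a}:[c+b]}\\[1mm]
(\rl{case})\ \frac{\Gamma\vdash a:[x:c_1]d\quad\Gamma\vdash b:[y:c_2]d\quad\Gamma\vdash d:e}{\Gamma\vdash\case{a}{b}:[z:[c_1+c_2]]d}
\end{gather*}
\caption{Typing rules.}\label{typ}
\end{table}

\section{Properties of \dcalc}\label{properties}

\subsection{Confluence properties}

The congruence in the rule \emph{conv} may pass through untypable expressions, so we need confluence for all expressions. We treat $\to_\nu$ and $\to_\beta$ separately, using two facts about arbitrary relations \cite[Chapter~3]{Bar84}.
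\begin{itemize}
\item \emph{Newman's lemma:} a terminating and locally confluent relation is confluent.
\item \emph{The Hindley--Rosen lemma:} the union of two confluent relations $\to_1,\to_2$ is confluent if they commute, i.e.\ if $a\to_1^*b$ and $a\to_2^*c$ imply $b\to_2^*d$ and $c\to_1^*d$ for some $d$.
\end{itemize}

\begin{law}[Negation steps]\label{nu}
The relation $\to_\nu$ is terminating and confluent.
\end{law}
\begin{proof}
Let $W(\neg a)=2W(a)$, and let the weight $W$ of any other expression be $1$ plus the weights of its immediate subexpressions. The axioms $\nu_2,\nu_3$ lower the weight by $1$, the axioms $\nu_4,\nu_5$ lower it by $1+W(a)$, and the others divide it by $2$ or $4$. Hence every $\nu$-step lowers $W$.

No $\nu$-axiom copies or erases an argument, so two steps with disjoint patterns commute. The patterns of distinct redexes overlap only in $\neg\neg a$, where $\neg a\to b$ is an instance of an axiom. The two reducts are $a$ and $\neg b$, and we check that $\neg b\to_\nu^*a$. For $\nu_1$ we have $\neg b=a$. For $\nu_6,\ldots,\nu_{10}$ we have $b=a$ and use the axiom again. For $\nu_2$ and $\nu_4$,
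\[
\neg[\neg c+\neg d]\to_\nu[\neg\neg c,\neg\neg d]\to_\nu^*[c,d],\qquad
\neg[x!c]\neg d\to_\nu[x:c]\neg\neg d\to_\nu[x:c]d,
\]
and $\nu_3,\nu_5$ are dual. Newman's lemma applies.
\end{proof}

\begin{law}[Application and projection steps]\label{beta}
The relation $\to_\beta$ is confluent.
\end{law}
\begin{proof}
We use Takahashi's argument \cite{Tak95}. Write $l(\vec a)\to r(\vec a)$ for a $\beta$- or $\pi$-axiom with arguments $\vec a$. Let $\Rightarrow$ be the least reflexive relation such that $\vec a\Rightarrow\vec b$ (componentwise) implies $o(\vec a)\Rightarrow o(\vec b)$ for every operator $o$, and $l(\vec a)\Rightarrow r(\vec b)$ for every such axiom. It lies between $\to_\beta$ and $\to_\beta^*$. Induction on $a\Rightarrow a'$ shows that $c\Rightarrow c'$ implies $a[c/x]\Rightarrow a'[c'/x]$. Consequently $\vec a\Rightarrow\vec b$ also implies $r(\vec a)\Rightarrow r(\vec b)$.

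Put $l(\vec a)^\circ=r(\vec a^{\,\circ})$, and on all other expressions let $\circ$ act on the immediate subexpressions. This is unambiguous, as no expression matches two axioms. We show by induction on $a$ that $a\Rightarrow b$ implies $b\Rightarrow a^\circ$. If $a$ is not of the form $l(\vec a)$, apply the inductive hypothesis to its immediate subexpressions. If $a=l(\vec a)$, the pattern has only constructors below its root, so $b$ is $l(\vec b)$ or $r(\vec b)$ with $\vec a\Rightarrow\vec b$. The inductive hypothesis gives $\vec b\Rightarrow\vec a^{\,\circ}$, and in both cases $b\Rightarrow r(\vec a^{\,\circ})$. Thus $\Rightarrow$ has the diamond property.
\end{proof}

\begin{law}[Church--Rosser property]\label{cr}
For all $a,b$: if $a\eqv b$, then $a$ and $b$ have a common reduct.
\end{law}
\begin{proof}
Let $a\to_\beta b$ and $a\to_\nu c$. We claim that $b\to_\nu^*d$ and $c\to_\beta d$ for some $d$. The pattern of the first redex is an application or projection with constructors directly below it. That of the second is a negation with a negation or constructor directly below it. So the patterns are disjoint, and there are three cases.
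\begin{itemize}
\item Neither redex contains the other. Then the steps commute.
\item The first redex lies in an argument of the second. That argument survives exactly once, so again the steps commute.
\item The second redex lies in an argument of the first. Then the first is still a redex in $c$; contract it to obtain $d$. We reach $d$ from $b$ by contracting the copies of the $\nu$-redex, if there are any. These remain redexes under substitution.
\end{itemize}
Induction on the number of $\nu$-steps, and then on the number of $\beta$-steps, shows that the two relations commute. By the Hindley--Rosen lemma $\to$ is confluent, which gives the law.
\end{proof}

\subsection{Norms and normable expressions}

We use Weber's norms, recording in a context only the norms of its variables.

\begin{definition}[Norming]
\emph{Norms} are generated by $A,B,C::=\tau\mid[A,B]$. For a finite map $\Delta$ from variables to norms, the partial function $\nrm{\cdot}_\Delta$ is defined as follows, where an omitted subscript is $\Delta$:
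\[
\begin{array}{l@{\qquad}l}
\nrm{\tau}=\tau,\quad\nrm{x}=\Delta(x),\quad\nrm{\neg a}=\nrm{a},\\[1mm]
\nrm{\oplus_x(a,b)}=[A,B]&\text{if }\nrm{a}=A\text{ and }\nrm{b}_{\Delta,x:A}=B,\\[1mm]
\nrm{\langle a,b\rangle}=[A,B]&\text{if }\nrm{a}=A\text{ and }\nrm{b}=B,\\[1mm]
\nrm{\case{a}{b}}=[[A,B],C]&\text{if }\nrm{a}=[A,C]\text{ and }\nrm{b}=[B,C],\\[1mm]
\nrm{(a\,b)}=B&\text{if }\nrm{a}=[A,B]\text{ and }\nrm{b}=A,\\[1mm]
\nrm{a.1}=A,\quad\nrm{a.2}=B&\text{if }\nrm{a}=[A,B].
\end{array}
\]
For $\langle a,b\rangle=\prdef{x}{a}{b}{c}$ we also require $\nrm{c}_{\Delta,x:A}=B$. We call $a$ \emph{normable} under $\Delta$ if $\nrm{a}_\Delta$ is defined. For a context $\Gamma$, the map $\overline\Gamma$ is empty if $\Gamma$ is empty, and $\overline{\Gamma,x:a}=(\overline\Gamma,x:\nrm{a}_{\overline\Gamma})$ whenever the right-hand side is defined.
\end{definition}

\begin{law}[Basic properties of norming]\label{norm}
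For all $\Delta,a,b,c$:
\begin{itemize}
\item[$i$:] $\nrm{a}_\Delta$ depends only on the restriction of $\Delta$ to the free variables of $a$. If it is defined, these variables are in the domain of $\Delta$.
\item[$ii$:] If $\nrm{c}_\Delta=A$ and $\nrm{b}_{\Delta,x:A}=B$, then $\nrm{b[c/x]}_\Delta=B$.
\item[$iii$:] If $\nrm{a}_\Delta=A$ and $a\to b$, then $\nrm{b}_\Delta=A$.
\end{itemize}
\end{law}
\begin{proof}
Each clause uses the subexpressions only through their norms. This gives $i$ and $ii$ by structural induction, and reduces $iii$ to the axioms. For $\beta_1,\beta_2$ use $ii$. If the redex of $\beta_3$ or $\beta_4$ has norm $C$, then $\nrm{a}=[\nrm{c},C]$ and $\nrm{b}=[\nrm{d},C]$, so $(a\,c)$ and $(b\,d)$ have norm $C$. For the $\pi$-axioms combine the clauses for pairs and projections. For the $\nu$-axioms note that norming ignores negation and does not distinguish the two abstractions, or products from sums.
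\end{proof}

\begin{law}[Typing preserves norms]\label{typnorm}
For all $\Gamma,a,b$: if $\Gamma\vdash a:b$, then $\overline\Gamma$ is defined, and $a$ and $b$ are normable under $\overline\Gamma$ with the same norm.
\end{law}
\begin{proof}
By induction on typing, with the letters of Table~\ref{typ}. The case \emph{ax} is immediate.
\begin{description}
\item[$\rl{start},\rl{weak}$:] The newly declared type is normable by the inductive hypothesis, and the new variable receives its norm. The norms in the premises are unchanged by Law~\ref{norm}($i$).
\item[$\rl{conv}$:] Both $b$ and $c$ are normable. Their norms agree by Laws~\ref{cr} and~\ref{norm}($iii$).
\item[$\rl{abs}_U,\rl{abs}_E$:] Since $\overline{\Gamma,x:a}$ is defined, so are $\overline\Gamma$ and $\nrm{a}$. Both sides have norm $[\nrm{a},B]$, where $B$ is the common norm of $b$ and $c$.
\item[$\rl{appl}$:] We have $\nrm{b}=\nrm{c}$ and $\nrm{a}=[\nrm{c},D]$, where $D$ is the norm of $d$. Both sides have norm $D$, the type by Law~\ref{norm}($ii$).
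\item[$\rl{def}$:] Let $A=\nrm{a}=\nrm{b}$. By the third premise $d$ has a norm $D$ under $\overline\Gamma,x:A$. Then $\nrm{c}=\nrm{d[a/x]}=D$, and both sides have norm $[A,D]$.
\item[$\rl{ch}_I,\rl{ch}_B$:] We have $\nrm{a}=[\nrm{b},C]$, where $C$ is the norm of $c$. So $\nrm{a.1}=\nrm{b}$ and $\nrm{a.2}=C=\nrm{c[a.1/x]}$.
\item[$\rl{case}$:] We have $\nrm{a}=[\nrm{c_1},\nrm{d}]$ and $\nrm{b}=[\nrm{c_2},\nrm{d}]$. Both sides have norm $[[\nrm{c_1},\nrm{c_2}],\nrm{d}]$.
\end{description}
The other rules are read off from the clauses for pairs, projections, and negation.
\end{proof}

\subsection{Values}

Both interpretations use a set of \emph{values} for each norm $A$, with a distinguished element $0_A$, usually written $0$. Values of different norms are regarded as distinct. A value $w$ of norm $\tau$ is a label, and we put $\ell(w)=w$. A value of norm $[A,B]$ is a triple $w=(t,u,f)$, where $t$ is a label, $u$ has norm $A$, and $f$ maps values of norm $A$ to values of norm $B$. We put
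\[
\ell(w)=t,\qquad w(v)=f(v),\qquad w.1=u,\qquad w.2=f(0_A).
\]
We write $Kv$ for the constant function with result $v$. Thus $(t,u,Kv)$ has the projections $u$ and $v$.

A \emph{valuation} $\rho$ of $\Delta$ gives each variable $x$ of $\Delta$ a value of norm $\Delta(x)$. An \emph{interpretation} assigns a value $\sem{a}_\rho$ of norm $\nrm{a}_\Delta$ to each $a$ normable under $\Delta$. We omit $\rho$ when it is fixed, and write $\sem{x.b}_\rho$ for the function $v\mapsto\sem{b}_{\rho,x\mapsto v}$.

An interpretation is \emph{compositional} if $\sem{x}_\rho=\rho(x)$ and the value of any other expression is determined by its outermost operator and the norms and values of its immediate subexpressions. Here a subexpression $b$ under a binder $x$ contributes the function $\sem{x.b}$. Both interpretations below are compositional by the form of their definitions.

\begin{law}[Basic properties of compositional interpretations]\label{comp}
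For normable expressions:
\begin{itemize}
\item[$i$:] $\sem{a}_\rho$ depends only on the values of the free variables of $a$.
\item[$ii$:] If $c$ has the norm of $x$, then $\sem{b[c/x]}=\sem{x.b}(\sem{c})$.
\item[$iii$:] If the normable instances of an axiom preserve values under all valuations, then so do all steps that use this axiom.
\end{itemize}
\end{law}
\begin{proof}
Use induction on $a$, on $b$, and on the depth of the redex, respectively. The base cases are immediate. In the inductive step the two sides have the same outermost operator. Their immediate subexpressions have equal norms by Law~\ref{norm}, and equal values by the inductive hypothesis, which under a binder is applied to every extension of $\rho$.
\end{proof}

\subsection{Strong normalization}

\begin{definition}[Counting values]
Let $M_\tau=\mathbb N$ with its usual order, and
\[
M_{[A,B]}=\mathbb N\times M_A\times\{f:M_A\to M_B\mid u\leq v\text{ implies }f(u)\leq f(v)\},
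\]
ordered componentwise, with functions ordered pointwise. By induction on $A$, the set $M_A$ has a least element $0_A$ and binary joins $u\sqcup v$, both computed componentwise and pointwise. For $k\in\mathbb N$, the value $w+k$ results from $w$ by adding $k$ to its label and leaving the rest unchanged.
\end{definition}

\begin{definition}[Counting interpretation]\label{count}
Let $\sem{\tau}=0$, $\sem{x}=\rho(x)$, $\sem{\neg a}=\sem{a}$, and
\begin{align*}
\sem{\oplus_x(a,b)}&=(k,\ \sem{a},\ \sem{x.b}),&\sem{(a\,b)}&=\sem{a}(\sem{b})+k,\\
\sem{\langle a,b\rangle}&=(k,\ \sem{a},\ K\sem{b}),&\sem{a.i}&=\sem{a}.i+k,\\
\sem{\case{a}{b}}&=\bigl(k,\ 0,\ v\mapsto\sem{a}(v.1)\sqcup\sem{b}(v.2)\bigr).
\end{align*}
In each of these five clauses
\[
k=1+\ell\sem{a_1}+\cdots+\ell\sem{a_n},
\]
where $a_1,\ldots,a_n$ are all the immediate subexpressions of the expression on the left, including the third one of a protected definition. In computing $k$, a variable bound by the outermost operator is given the value $0$.
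\end{definition}

All operations on the right are weakly monotone in all their inputs. Hence, by induction on $a$, the value $\sem{a}_\rho$ belongs to $M_{\nrm{a}}$ and is weakly monotone in $\rho$. In particular the functions $\sem{x.b}$ are admissible third components.

\begin{remark}[Example]
The summand $k$ pays for subexpressions that may be discarded. If $a$ has norm $\tau$, then $\sem{([x:\tau]\tau\;a)}=2+\sem{a}$. A decrease in $a$ is thus visible although the function ignores its argument.
\end{remark}

\begin{law}[Reduction and counting]\label{decrease}
For all $e$ normable under $\Delta$ and all valuations of $\Delta$:
\begin{itemize}
\item[$i$:] $e\to_\nu e'$ implies $\sem{e}=\sem{e'}$.
\item[$ii$:] $e\to_\beta e'$ implies $\sem{e}\geq\sem{e'}+1$.
\end{itemize}
\end{law}
\begin{proof}
The interpretation ignores negation and does not distinguish the two abstractions, or products from sums. With Law~\ref{comp}($iii$) this gives $i$. We show $ii$ by induction on the depth of the redex, for all valuations at once.
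\begin{description}
\item[$\beta_1,\beta_2$:] By Law~\ref{comp}($ii$), $\sem{e}=\sem{x.b}(\sem{c})+k=\sem{e'}+k$, and $k\geq1$.
\item[$\pi_1,\ldots,\pi_6$:] The value of a pair has the values of its two components as projections, so again $\sem{e}=\sem{e'}+k$.
\item[$\beta_3,\beta_4$:] In both cases
\[
\sem{e}=\bigl(\sem{a}(\sem{c})\sqcup\sem{b}(\sem{d})\bigr)+\bigl(3+\ell\sem{a}+\ell\sem{b}+\ell\sem{c}+\ell\sem{d}\bigr),
\]
whereas $\sem{e'}$ is $\sem{a}(\sem{c})+(1+\ell\sem{a}+\ell\sem{c})$ or $\sem{b}(\sem{d})+(1+\ell\sem{b}+\ell\sem{d})$.
\item[\normalfont\emph{Step in an immediate subexpression}:] If $e$ is a negation, the claim is the inductive hypothesis. Otherwise, since $(k,u,f)=(0,u,f)+k$, the clause for $e$ has the form $w+k$ with $w$ weakly monotone in the values of the subexpressions. By the inductive hypothesis the step does not increase $w$; under a binder we use it for every value of the bound variable. Also by the inductive hypothesis, one summand of $k$ drops by at least $1$, while the others are unchanged.\qedhere
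\end{description}
\end{proof}

\begin{law}[Strong normalization]\label{sn}
Every normable expression is strongly normalizing. In particular, for all $\Gamma,a,b$: if $\Gamma\vdash a:b$, then there is no infinite reduction sequence from $a$.
\end{law}
\begin{proof}
Let $a$ be normable and give all variables the value $0$. By Laws~\ref{norm}($iii$) and~\ref{decrease}, a reduction sequence from $a$ contains at most $\ell\sem{a}$ steps $\to_\beta$. An infinite sequence would therefore end in infinitely many $\nu$-steps, contrary to Law~\ref{nu}. Valid expressions are normable by Law~\ref{typnorm}.
\end{proof}

\subsection{Consistency}

We now change the labels. From here on, $\sem{\cdot}$ refers to the interpretation of this subsection.

\begin{definition}[Finite values]
Let $T=\{\forall,\exists,\wedge,\vee,L,R\}$, and put
\[
F_\tau=T,\qquad F_{[A,B]}=T\times F_A\times\{f\mid f:F_A\to F_B\}.
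\]
Choose $0_A\in F_A$ arbitrarily. A value is \emph{rigid} if its norm is $\tau$ or its label is $L$ or $R$. Negation fixes rigid values, and is defined on the others by recursion on the norm:
\begin{align*}
\neg(\forall,u,f)&=(\exists,u,\neg\circ f),&\neg(\wedge,u,f)&=(\vee,\neg u,\neg\circ f),\\
\neg(\exists,u,f)&=(\forall,u,\neg\circ f),&\neg(\vee,u,f)&=(\wedge,\neg u,\neg\circ f).
\end{align*}
\end{definition}

\begin{definition}[Finite interpretation]
Let $\sem{\tau}=L$, $\sem{x}=\rho(x)$, and
\begin{align*}
\sem{[x:a]b}&=(\forall,\sem{a},\sem{x.b}),&\sem{[x!a]b}&=(\exists,\sem{a},\sem{x.b}),\\
\sem{[a,b]}&=(\wedge,\sem{a},K\sem{b}),&\sem{[a+b]}&=(\vee,\sem{a},K\sem{b}),\\
\sem{\injl{a}{b}}&=(L,\sem{a},K\sem{b}),&\sem{\injr{a}{b}}&=(R,\sem{a},K\sem{b}),\\
\sem{\prdef{x}{a}{b}{c}}&=(L,\sem{a},K\sem{b}),&\sem{\case{a}{b}}&=(L,0,g),\\
\sem{(a\,b)}&=\sem{a}(\sem{b}),&\sem{a.i}&=\sem{a}.i,\qquad\sem{\neg a}=\neg\sem{a},
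\end{align*}
where $g(v)=\sem{a}(v.1)$ if $\ell(v)=L$, and $g(v)=\sem{b}(v.2)$ otherwise.
\end{definition}

\begin{law}[Congruence preserves finite values]\label{invariant}
For all $a,b$ normable under $\Delta$: if $a\eqv b$, then $\sem{a}=\sem{b}$ under every valuation of $\Delta$.
\end{law}
\begin{proof}
By Laws~\ref{cr}, \ref{norm}($iii$), and~\ref{comp}($iii$), it suffices to check normable instances of the axioms. For $\beta_1,\beta_2$ this is Law~\ref{comp}($ii$). For $\beta_3,\beta_4$ it is the definition of $g$, and for the $\pi$-axioms it is the definition of the projections. Induction on the norm gives $\neg\neg w=w$, which is $\nu_1$. The four equations for negation give $\nu_2,\ldots,\nu_5$, as $\neg\circ Kv=K(\neg v)$. In $\nu_6,\ldots,\nu_{10}$ the negated expression has a rigid value.
\end{proof}

Next we say which values are elements of a value $w$. If $w$ is not rigid, its label dictates the answer. If it is rigid, we are free to let it be either full or empty, except that $\sem{\tau}$ must be full.

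\begin{definition}[Semantic typing]
Fix a set $E$ of rigid values that does not contain $\sem{\tau}=L\in F_\tau$. For $u,w\in F_A$ we define $u\el w$ by recursion on $A$. If $w$ is rigid, then $u\el w$ holds iff $w\notin E$. Otherwise it holds iff
\[
\begin{array}{ll}
\ell(w)=\forall:&u(v)\el w(v)\text{ for all }v\el w.1;\\[1mm]
\ell(w)=\exists:&u\text{ is rigid, }u.1\el w.1,\text{ and }u.2\el w(u.1);\\[1mm]
\ell(w)=\wedge:&u.1\el w.1\text{ and }u.2\el w.2;\\[1mm]
\ell(w)=\vee:&(\ell(u)=L\text{ and }u.1\el w.1)\text{ or }(\ell(u)=R\text{ and }u.2\el w.2).
\end{array}
\]
A valuation $\rho$ of $\overline\Gamma$ \emph{satisfies} $\Gamma$ if $\rho(x)\el\sem{c}_\rho$ for every declaration $x:c$ in $\Gamma$.
\end{definition}

\begin{law}[Soundness]\label{sound}
For all $E$ as above and all $\Gamma,a,b$: if $\Gamma\vdash a:b$ and $\rho$ satisfies $\Gamma$, then $\sem{a}_\rho\el\sem{b}_\rho$.
\end{law}
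\begin{proof}
By induction on typing, with the letters of Table~\ref{typ}. All values that occur are defined by Law~\ref{typnorm}.
\begin{description}
\item[$\rl{ax}$:] $L\el L$, because $L\notin E$.
\item[$\rl{start}$:] This is part of the assumption on $\rho$.
\item[$\rl{weak}$:] Restrict $\rho$ to $\Gamma$ and use Law~\ref{comp}($i$).
\item[$\rl{conv}$:] $\sem{b}=\sem{c}$ by Law~\ref{invariant}.
\item[$\rl{abs}_U,\rl{abs}_E$:] If $v\el\sem{a}$, then $(\rho,x\mapsto v)$ satisfies $\Gamma,x:a$. Hence $\sem{x.b}(v)\el\sem{x.c}(v)$, as the clause for $\forall$ requires.
\item[$\rl{appl}$:] From $\sem{b}\el\sem{c}$ and the clause for $\forall$ we get $\sem{a}(\sem{b})\el\sem{x.d}(\sem{b})=\sem{d[b/x]}$.
\item[$\rl{def}$:] The value $(L,\sem{a},K\sem{c})$ is rigid, $\sem{a}\el\sem{b}$, and $\sem{c}\el\sem{d[a/x]}=\sem{x.d}(\sem{a})$. This is the clause for $\exists$.
\item[$\rl{ch}_I,\rl{ch}_B$:] That clause gives $\sem{a}.1\el\sem{b}$ and $\sem{a}.2\el\sem{x.c}(\sem{a}.1)=\sem{c[a.1/x]}$.
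\item[$\rl{prd},\rl{sum},\rl{pr}_L,\rl{pr}_R$:] These are the two directions of the clause for $\wedge$.
\item[$\rl{inj}_L,\rl{inj}_R$:] These are the two alternatives of the clause for $\vee$.
\item[$\rl{case}$:] Let $v\el\sem{[c_1+c_2]}$. If $\ell(v)=L$, then $v.1\el\sem{c_1}$, so $g(v)=\sem{a}(v.1)\el\sem{d}$ by the first premise. Otherwise $v.2\el\sem{c_2}$, so $g(v)=\sem{b}(v.2)\el\sem{d}$ by the second.
\item[$\rl{neg}$:] We show by induction on the norm that $u\el w$ implies $\neg u\el w$. This is clear if $u$ or $w$ is rigid. Otherwise $\ell(w)$ is $\forall$ or $\wedge$, since the other two clauses force $u$ to be rigid. Now $(\neg u)(v)=\neg(u(v))$, $(\neg u).2=\neg(u.2)$, and $(\neg u).1$ is $u.1$ or $\neg(u.1)$. So the inductive hypothesis applies to each condition of the clause.\qedhere
\end{description}
\end{proof}

\begin{law}[Consistency]\label{cons}
For all $a$: the judgement $\vdash a:[x:\tau]x$ is not derivable.
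\end{law}
\begin{proof}
Take $E=\{R\}\subseteq F_\tau$. A derivation would give $\sem{a}\el(\forall,L,v\mapsto v)$ by Law~\ref{sound}. Since $R\el L$, it follows that $\sem{a}(R)\el R$. This is false, because $R\in E$.
\end{proof}

\section{Comparison to other proofs and an extension}\label{related}

\subsection{Relation to earlier proofs}

The only earlier proofs for \dcalc\ that we know are Weber's \cite{Web20,Web24}. From them we keep the norms, a device that goes back to Automath \cite{Ned73}. Laws~\ref{norm} and~\ref{typnorm} are his, and are reproved here. The rest differs in three ways.
\begin{itemize}
\item His confluence proof passes through an auxiliary calculus of explicit substitutions. He mentions parallel reduction as an alternative. Separating the negation steps lets us use it in its standard form.
\item His normalization proof follows Tait \cite{Tai67} and van Daalen \cite{vD80}. It has four computability conditions, which are verified for each operator by analysing its possible reduction sequences \cite[Section~4.9]{Web24}. Definition~\ref{count} and Law~\ref{decrease} replace this, and concern single steps only.
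\item His consistency proof needs normalization, a description of normal forms, and subject reduction, which rests on weakening, substitution, and decomposition laws for typing \cite[Sections~4.5--4.7 and~4.11]{Web24}. We use none of these. The whole of our argument has two inductions on typing, Laws~\ref{typnorm} and~\ref{sound}.
\end{itemize}

The methods we use are classical. Proving termination with monotone functionals is due to Gandy \cite{Gan80}, and pairing a functional with a numerical bound to de Vrijer \cite{dV87}; see also \cite{PS95,KV21}. Closest to our counting interpretation is that of Barrett, Heijltjes, and McCusker \cite[Section~5]{BHM23}, who use weakly monotone functions and charge for an argument at the point of application. Consistency proofs by finite interpretations are older still; Smith \cite{Smi88} gives one for Martin-L\"of's type theory without universes. Erasing negation and identifying dual operators occurs in Weber's translations into untyped $\lambda$-calculus \cite[Appendix~B]{Web24}, which, as he notes, do not reflect consistency. What we add is the reading of the norms of \dcalc\ as sets of labelled triples, with the two interpretations and the relation $\el$ built on it.

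\subsection{Further empty types}

Weber asks whether $\tau$ may be replaced by any closed valid expression in the consistency statement \cite[Section~4.11]{Web24}. A different choice of $E$ shows that it may.

\begin{law}[Emptiness of all identity abstractions]
For all $a,b$: the judgement $\vdash b:[x:a]x$ is not derivable.
\end{law}
\begin{proof}
Suppose it is. By Law~\ref{typnorm}, $a$ has a norm $N$ and a value $\sem{a}$, which does not depend on $E$. It suffices to choose $E$ and $u\in E$ with $u\el\sem{a}$. Then Law~\ref{sound} gives $\sem{b}(u)\el u$, which is impossible.

If $N=\tau$, take any label $u$ other than $L$ and $\sem{a}$, and let $E=\{u\}$. Otherwise choose $s\in\{L,R\}$ different from $\ell\sem{a}$, and let $E$ consist of the values of norm $N$ with label $s$. For each $w\notin E$ whose norm is $N$ or a subtree of $N$, we construct a value $h(w)\el w$ with label $s$, by recursion on the norm. If $w$ is rigid, any value of the same norm with label $s$ will do. If not, $w$ has a norm $[A,B]$, and $h$ is already defined on all of $F_A$ and $F_B$, since these sets do not meet $E$. Put
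\[
h(w)=\begin{cases}
\bigl(s,\ 0,\ v\mapsto h(w(v))\bigr)&\text{if }\ell(w)=\forall,\\
\bigl(s,\ h(w.1),\ Kh(w(h(w.1)))\bigr)&\text{if }\ell(w)=\exists,\\
\bigl(s,\ h(w.1),\ Kh(w.2)\bigr)&\text{if }\ell(w)\in\{\wedge,\vee\}.
\end{cases}
\]
In each case the clause for $\ell(w)$ holds. Now $u=h(\sem{a})$ has norm $N$ and label $s$, so $u\in E$.
\end{proof}

\begin{remark}[Scope of the results]
As in \cite{Web24}, consistency concerns the empty context, and so says nothing about the additional axiom schemes for negation and casting. Weber also proves subject reduction, uniqueness of types, and decidability of typing, and treats a polymorphic extension in an appendix. We neither use nor reprove those results.
\end{remark}

\end{document}
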